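\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\EP}{\mathrm{EP}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hV}{\hat{V}}

\begin{document}

\title{Exploration Potential:\\ One Lemma for Both Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Leike:2016} showed that vanishing \emph{exploration potential} is a
necessary and sufficient exploration criterion for asymptotic optimality.
We derive both directions from one lemma: exploration potential vanishes
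throughout the environment class exactly when, in each environment, the
model learns the value of that environment's optimal policy. The lemma holds
because the two quantities involved have the same mean. Each direction is
then a one-line chain of value comparisons, with no likelihood ratios and no
lower bound on the posterior. The proof also identifies the weakest
condition that can replace strong uniqueness of optimal policies.
\end{abstract}

\section{Introduction}

An agent that has to act well in an unknown environment needs a way to tell
whether it has explored enough. Information gain~\citep{OLH:2013} measures
what is left to learn, whether or not it matters for the reward.
Optimism~\citep{JOA:2010} and posterior sampling~\citep{Strens:2000} are
guided by the reward, but they are particular algorithms rather than
criteria. \citet{Leike:2016} proposed a criterion based on \emph{exploration
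potential} ($\EP$): ask each candidate environment how far the agent's model
misjudges that candidate's optimal policy, and average the answers over the
posterior.

His main result has two parts, with separate proofs. For \emph{sufficiency},
he bounds the suboptimality of the greedy policy using $\EP$ divided by the
posterior weight of the true environment. To pass to the limit one must also
know that this weight does not collapse. That step is left implicit, and its
usual justification is the martingale convergence theorem
\citep[proof of Thm.~7]{Hutter:2002}. For \emph{necessity}, he bounds the
true measure by the Bayesian mixture, rewrites the posterior as a likelihood
ratio, changes measure term by term, and applies an averaging lemma. We know
of no other proof of the result.

In this paper, we obtain both parts from a single equivalence
(Lemma~\ref{lem:key}). It removes the prior and the posterior from the
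problem and leaves only comparisons between values. Leike's two propositions
are our Propositions~\ref{prop:bound} and~\ref{prop:necessity}, with no added
hypotheses. Proposition~\ref{prop:sufficiency} is the limit statement that he
draws informally from his bound.

The tools are old. Treating the true environment as a draw from the prior
goes back to \citet{Doob:1949}. Combined with the tower property, it is the
basis of the analysis of posterior sampling by \citet{RVR:2014} and
\citet[Lem.~1 and App.~A]{ORR:2013}. \citet[Lem.~1 and~2]{Hutter:2002} moves
between a prior average and its individual terms, and
\citet[Lem.~4.7]{KL:2026} treat a related posterior-weighted gap through the
limiting posterior. Closest of all is Leike's own necessity proof: his change
of measure is our identity~\eqref{eq:tower} written in coordinates, and the
value comparisons we use are also his. Our contribution is to read the
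identity as an equivalence. The necessity calculation then shrinks to the
tower property, and sufficiency needs no probabilistic argument of its own.

A two-armed bandit shows the idea. One arm always pays $1$ and the other
always pays $0$, and the first arm is the good one with prior probability
$0.9$. A Bayesian model initially values the arms at $0.9$ and $0.1$. Its
error on the good arm is therefore $0.1$ with probability $0.9$, and $0.9$
with probability $0.1$. The agent cannot see this error, but it can compute
its mean, $0.18$, and that is the exploration potential. Bounding the error
by $\EP$ in each environment costs a division by the posterior weight.
Comparing their means costs nothing.

\section{Preliminaries and Notation}

Actions and percepts come from countable sets, and each percept includes a
reward $r_t \in [0,1]$. We write $h_t$ for the \emph{history} of actions and
percepts before step $t$. A \emph{policy} assigns to each history a
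distribution over actions. An \emph{environment} assigns to each history and
action a distribution over percepts. Running a policy $\sigma$ in an
environment $\nu$ gives a law $\nu^\sigma$ on histories, with expectation
$\EE^\sigma_\nu$.

For a discount factor $\gamma \in (0,1)$, the \emph{value}
$V^\sigma_\nu(h_t)$ is the expectation of
$(1-\gamma)\sum_{k \geq t} \gamma^{k-t} r_k$ when $\sigma$ is run in $\nu$
from $h_t$ onward.\footnote{\citet{Leike:2016} prints $\gamma^k$ in place of
$\gamma^{k-t}$, which would make all values tend to $0$. We do not exploit
this. Section~\ref{sec:ep} works for any normalization that keeps values in
$[0,1]$.} For each $\nu$ we fix an optimal policy $\pi^*_\nu$, so that
$V^{\pi^*_\nu}_\nu = V^*_\nu := \sup_\sigma V^\sigma_\nu$. We usually omit the
argument $h_t$.

Let $\M$ be a countable class of environments with prior weights
$w(\nu) > 0$. The \emph{posterior} $w(\nu \mid h_t)$ is the conditional
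probability of $\nu$ given $h_t$ when the environment is drawn from $w$. It
does not depend on the policy, whose action probabilities cancel in Bayes'
rule.

Throughout, $\pi$ is the policy that the agent follows. For functions $X$ and
$Y$ of an environment $\mu$ and a history, we write
\[
X \approx Y
\quad\text{iff}\quad
X(\mu,h_t) - Y(\mu,h_t) \to 0
\text{ in $\mu^\pi$-probability for every $\mu \in \M$.}
\]
This is an equivalence relation. For uniformly bounded variables, convergence
in probability and convergence in mean coincide. Hence $\pi$ is
\emph{asymptotically optimal in mean} exactly when
$V^*_\mu \approx V^\pi_\mu$.

\section{Exploration Potential}
\label{sec:ep}

The agent's \emph{model} gives an estimate $\hV^\sigma(h_t) \in [0,1]$ of the
value of each policy $\sigma$. Put $\hV^* := \sup_\sigma \hV^\sigma$, and call
a policy \emph{greedy} at $h_t$ if it attains this supremum. The standing
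assumption is \emph{on-policy value convergence},
\begin{equation}\label{eq:opvc}
V^\pi_\mu \approx \hV^\pi .
\end{equation}
\citet{Leike:2016} assumes this almost surely, and also assumes that $\hV$ is
continuous in the policy. We need only~\eqref{eq:opvc}.

\subsection{Definition}

\begin{definition}[Exploration Potential; \citealp{Leike:2016}]
Let $D(\nu,h_t) := |V^*_\nu(h_t) - \hV^{\pi^*_\nu}(h_t)|$ be the model's error
on the optimal policy of $\nu$. Then
\[
\EP(h_t) := \sum_{\nu \in \M} w(\nu \mid h_t)\, D(\nu,h_t).
\]
\end{definition}

Both $D$ and $\EP$ take values in $[0,1]$.

\begin{lemma}[Removing the Posterior]\label{lem:key}
$\EP \approx 0$ if and only if $V^*_\mu \approx \hV^{\pi^*_\mu}$.
\end{lemma}

\begin{proof}
Draw an environment $\rho$ from $w$, run $\pi$ in it, and let $\EE$ average
over both $\rho$ and the history. By the definition of the posterior,
\begin{equation}\label{eq:tower}
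\EP(h_t) = \EE[D(\rho,h_t) \mid h_t],
\qquad\text{so}\qquad
\EE[\EP(h_t)] = \EE[D(\rho,h_t)].
\end{equation}
For any $X$ with values in $[0,1]$, the mean decides whether $X \approx 0$:
\begin{equation}\label{eq:mean}
X \approx 0
\quad\Longleftrightarrow\quad
\EE[X(\rho,h_t)] = \sum_{\mu \in \M} w(\mu)\, \EE^\pi_\mu[X(\mu,h_t)] \to 0.
\end{equation}
Here $\Rightarrow$ is dominated convergence, and $\Leftarrow$ holds because
the terms are nonnegative and $w(\mu) > 0$. Thus $\EP \approx 0$ if and only
if $D \approx 0$.
\end{proof}

\subsection{Sufficiency}

An agent that has explored enough still has to use what it has learned. We
call $\pi$ \emph{asymptotically greedy} iff $\hV^\pi \approx \hV^*$. This
formalizes the gradual switch to the greedy policy that
\citet[Sec.~3.2]{Leike:2016} prescribes.

\begin{proposition}[Sufficiency]\label{prop:sufficiency}
If $\EP \approx 0$ and $\pi$ is asymptotically greedy, then $\pi$ is
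asymptotically optimal in mean.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:key}, asymptotic greediness, and~\eqref{eq:opvc}, in this
order,
\[
V^\pi_\mu \;\leq\; V^*_\mu \;\approx\; \hV^{\pi^*_\mu} \;\leq\; \hV^*
\;\approx\; \hV^\pi \;\approx\; V^\pi_\mu .
\]
So $V^*_\mu - V^\pi_\mu$ lies between $0$ and a sum of three terms that
vanish in probability.
\end{proof}

Leike states sufficiency as a bound for each history. The proof above bypasses
this bound. For completeness we record it, with his argument condensed.

\begin{proposition}[Pointwise Bound; {\citealp[Sec.~3.2]{Leike:2016}}]
\label{prop:bound}
If $w(\mu \mid h_t) > 0$ and $g$ is greedy at $h_t$, then
\[
V^*_\mu - V^g_\mu \;\leq\; \hV^* - V^g_\mu + \frac{\EP}{w(\mu \mid h_t)}.
\]
\end{proposition}

\begin{proof}
Cancel $V^g_\mu$, and note that
$w(\mu \mid h_t)(V^*_\mu - \hV^*) \leq w(\mu \mid h_t) D(\mu,h_t) \leq \EP$.
\end{proof}

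\subsection{Necessity}

\begin{definition}[Strong Uniqueness; \citealp{Leike:2016}]
The optimal policy $\pi^*_\mu$ is \emph{strongly unique} iff every policy
$\sigma$ with $V^*_\mu - V^\sigma_\mu \to 0$ in $\mu^\sigma$-probability also
has $\hV^\sigma - \hV^{\pi^*_\mu} \to 0$ in $\mu^\sigma$-probability.
\end{definition}

As in the original, when $\mu$ admits such a policy, it is the one used to
define $\EP$.

\begin{proposition}[Necessity; {\citealp[Sec.~3.3]{Leike:2016}}]
\label{prop:necessity}
Suppose that $\pi^*_\mu$ is strongly unique for every $\mu \in \M$. If $\pi$
is asymptotically optimal in mean, then $\EP \to 0$ in $\mu^\pi$-probability
for every $\mu \in \M$.
\end{proposition}

\begin{proof}
By asymptotic optimality, \eqref{eq:opvc}, and strong uniqueness, in this
order,
\begin{equation}\label{eq:chain}
V^*_\mu \;\approx\; V^\pi_\mu \;\approx\; \hV^\pi \;\approx\; \hV^{\pi^*_\mu}.
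\end{equation}
Now apply Lemma~\ref{lem:key}.
\end{proof}

This completes the proof of Leike's result. Nothing below is needed for it.

Lemma~\ref{lem:key} says that $\EP \approx 0$ is the link that closes the
chain~\eqref{eq:chain} into a cycle. Transitivity therefore gives more.

\begin{corollary}[Three out of Four]\label{cor:cycle}
Without assuming~\eqref{eq:opvc}, any three of the following imply the fourth:
\begin{enumerate}[(i)]
\item asymptotic optimality, $V^*_\mu \approx V^\pi_\mu$;
\item on-policy value convergence, $V^\pi_\mu \approx \hV^\pi$;
\item policy convergence, $\hV^\pi \approx \hV^{\pi^*_\mu}$;
\item vanishing exploration potential, $\EP \approx 0$.
\end{enumerate}
\end{corollary}

Thus strong uniqueness, a condition on all policies, can be replaced in
Proposition~\ref{prop:necessity} by~(iii), a condition on $\pi$ alone. Nothing
weaker will do, because (iii) follows from the conclusion.

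For the Bayesian model, the two directions combine into a literal equivalence.

\begin{corollary}[Bayesian Model]
Let $\hV^\sigma = \sum_\nu w(\nu \mid h_t) V^\sigma_\nu$ for all $\sigma$, and
assume~\eqref{eq:opvc} and strong uniqueness throughout $\M$. Then $\pi$ is
asymptotically optimal in mean if and only if $\EP \approx 0$ and $\pi$ is
asymptotically greedy.
\end{corollary}

\begin{proof}
It remains to show that an asymptotically optimal $\pi$ is asymptotically
greedy. For this model,
$0 \leq \hV^* - \hV^\pi \leq \EE[V^*_\rho - V^\pi_\rho \mid h_t]$.
Take means and apply~\eqref{eq:mean} to both sides.
\end{proof}

\section{Exploration Potential in Multi-Armed Bandits}

Three small bandit problems show that little is left to remove from the
statements or from the proof.

\paragraph{Sufficiency needs greediness.}
Let $\M$ consist of one bandit, whose arms always pay $1$ and $0$, and let the
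model be exact. Then $\EP = 0$ on every history and~\eqref{eq:opvc} holds. Yet
the policy that always pulls the second arm is not asymptotically optimal.

\paragraph{Necessity needs policy convergence.}
Take two bandits $\mu$ and $\nu$ with equal prior weights and the Bayesian
model. The first arm pays $1$ in both. The second pays $0$ in $\mu$ and $1$ in
$\nu$. Let $\pi = \pi^*_\mu$ always pull the first arm, and let $\pi^*_\nu$
always pull the second. Then (i) and (ii) of Corollary~\ref{cor:cycle} hold.
But the posterior never moves, so $\hV^{\pi^*_\nu} = 1/2$ and $\EP = 1/4$
forever.

\paragraph{The exchange of limit and sum is part of the result.}
Our proof exchanges a limit with an infinite sum once, in~\eqref{eq:mean}. It
uses that if $x_t(\nu) \in [0,1]$ tends to $0$ for each $\nu$, then
$\sum_\nu w(\nu) x_t(\nu) \to 0$. (Discard a tail of small prior mass, and a
finite sum remains.) This fact is itself a special case of
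Proposition~\ref{prop:necessity}. Given such numbers, let the first arm always
pay $0$, and let the second pay a Bernoulli reward with mean $x_t(\nu)$ at
time $t$ in environment $\nu$. Take $\hV \equiv 0$, and let $\pi$ always pull
the first arm. In each environment all values tend to $0$, so every hypothesis
holds. The posterior stays equal to the prior, and hence
\[
(1-\gamma) \sum_{\nu \in \M} w(\nu) x_t(\nu)
\;\leq\; \sum_{\nu \in \M} w(\nu) V^*_\nu(h_t) \;=\; \EP(h_t) \;\to\; 0 .
\]

\section{Discussion}

One might expect that avoiding the martingale convergence theorem loses
something, since a lower bound on the posterior also gives sufficiency in a
single environment, and almost surely. Both variants follow
from~\eqref{eq:tower} as well.

Suppose first that $\EP \to 0$ in $\mu^\pi$-probability for just one $\mu$.
For $\delta > 0$, the event $A := \{\EP(h_t) \leq \delta\}$ is determined by
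$h_t$, so
\[
w(\mu)\, \EE^\pi_\mu[D \mathbf{1}_A] \leq \EE[D \mathbf{1}_A]
= \EE[\EP\, \mathbf{1}_A] \leq \delta .
\]
Since $\mu^\pi(A) \to 1$ and $\delta$ is arbitrary, $\EE^\pi_\mu[D] \to 0$. The
chain in the proof of Proposition~\ref{prop:sufficiency} then applies to this
$\mu$.

Next, read $\approx$ as almost sure convergence in every environment, in
hypotheses and conclusions alike. We borrow the stopping time method of
\citet{AEI:1974}. For $X$ with values in $[0,1]$, we now have $X \approx 0$ if
and only if $\EE[X(\rho,h_{\tau_n})] \to 0$ for every sequence of bounded
stopping times $\tau_n \geq n$ of the history. One direction is dominated
convergence. For the other, if $X \not\approx 0$, there are $\mu$ and
$\varepsilon > 0$ such that $X(\mu,h_t) > \varepsilon$ infinitely often with
$\mu^\pi$-probability greater than $\varepsilon$. Let $\tau_n$ be the first
such $t \geq n$, capped at a sufficiently large constant depending on $n$.
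Then $\EE[X(\rho,h_{\tau_n})] \geq w(\mu)\varepsilon^2$ for all $n$.
Summing~\eqref{eq:tower} over the events $\{\tau_n = t\}$ shows that $\EP$ and
$D$ have the same mean at $\tau_n$. So Lemma~\ref{lem:key} holds in the almost
sure sense, and with it Proposition~\ref{prop:sufficiency} and
Corollary~\ref{cor:cycle}.

The identity~\eqref{eq:tower} does not require a countable class, but the
criterion~\eqref{eq:mean} does. This leaves two questions for continuous
classes, such as the Bernoulli bandits in Leike's experiments. Which
regularity conditions turn convergence on average over the prior into
convergence in every environment? And when does a rate for the average carry
over as well?

\end{document}
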